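\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\fin}{\hfill{\small$\blacksquare$}}

\title{Divergence and Convergence of\\ Stochastic Generalized Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic generalized belief propagation (SGBP), proposed by Haddadpour et al., runs the parent-to-child algorithm with sampled messages and one vanishing step size common to all edges. Its convergence guarantee assumes that the update is a contraction, which is false on standard Kikuchi region graphs.

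In this paper, we ask on which region graphs SGBP converges. The answer is governed by a family of small matrices that do not depend on the potentials. We show that a common step size can fail for structural reasons alone. On the $3\times3\times3$ grid, and on a model of treewidth two for which the Kikuchi approximation is exact, every fixed point is unstable for all positive potentials and every amount of damping. Under a mild nondegeneracy condition, SGBP almost surely converges to none of them. On lattices, a common step size is stable at weak coupling for plaquettes in dimension two, and unstable for plaquettes and higher-dimensional faces in every dimension above two. Finally, we give explicit step sizes, decreasing with the size of the sending region, under which SGBP converges at weak coupling on every Kikuchi region graph. The mean square error is $\mc{O}(1/t)$, and the admissible coupling depends on neither the number of variables nor the alphabet size.
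\end{abstract}

\section{Introduction}
Belief propagation (BP) computes exact or approximate marginals of a graphical model by local message passing. Two of its guarantees are basic. It converges on trees, where it is exact, and it converges on every graph when the interactions are weak \cite{mooij}. Generalized belief propagation (GBP), due to Yedidia et al.~\cite{yedidia}, passes messages between overlapping regions and is often more accurate. It also oscillates more readily, and the usual remedy is damping.

To lower the cost of GBP, Haddadpour, Jafari Siavoshani and Noshad \cite{haddadpour} introduced stochastic GBP (SGBP), which extends the stochastic BP of Noorshams and Wainwright \cite{noorshams}. All messages take a step of the same vanishing size towards a random estimate of their parent-to-child update. Convergence is proved in \cite{haddadpour} when that update is a contraction. However, parent-to-child messages are often redundant \cite{pakzad,wang}, and their fixed points then form continuous families, as Dom\'inguez et al.~\cite{dominguez} showed for the square lattice. In particular, the hypothesis fails on the $3\times3$ grid simulated in \cite{haddadpour}, although the simulations converge. It is natural to ask whether vanishing steps always rescue the algorithm, at least where BP suggests that they should.

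Earlier work does not settle this. Double-loop methods \cite{yuille,heskes} converge, but they are different algorithms. The convergence theorem of Chen and Vasal \cite{chen} concerns ferromagnets whose messages live on single spins. Closest to our work, Peltre \cite{peltre1,peltre2} writes GBP as the discretization of a diffusion built from a boundary operator and the zeta transform of the regions, and observes numerically that small steps help. We use his factorization, and determine when the resulting flow is stable. For BP, fixed points that no damping stabilizes are known for particular potentials \cite{wf,watanabe}. Martin et al.~\cite{martin} found an instability of BP that is independent of the potentials, but it affects only the scale of the messages and is removed by normalization.

We show that both basic guarantees of BP are false for the parent-to-child algorithm with a common step size, however small. Theorem~\ref{thm:div} gives an instability of the normalized beliefs that holds for all potentials, and it applies to a model on which GBP is exact. Theorem~\ref{thm:conv} reduces the weak-coupling regime to the sign of one number $\gamma(w)$, computed from the region graph and the relative step sizes $w$. When the sign is positive, it gives almost sure, mean square and high probability convergence without contractivity. Only the borderline case $\gamma(w)=0$ is left open. Theorem~\ref{thm:weights} makes $\gamma(w)$ positive on every Kikuchi region graph, without changing the fixed points or the cost of an iteration. Theorem~\ref{thm:lattice} finds the sign on lattices.

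The setting is fixed in \S\ref{sec:problem}, and the general results are stated in \S\ref{sec:main}. Lattices and small models are treated in \S\ref{sec:examples}. The two longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
The variables $x_i$, $i\in\mc{V}$, take values in an alphabet of size $d\ge2$. To \emph{center} a function is to subtract its mean under the uniform distribution. For $S\neq\varnothing$, let $\mc{K}_S$ be the space of functions of $x_S$ whose average over each single coordinate in $S$ vanishes. By the Hoeffding decomposition, the centered functions of $x_R$ form the direct sum $\bigoplus_{\varnothing\ne S\subseteq R}\mc{K}_S$. The projection onto $\mc{K}_S$ has norm at most $2^{|S|}$ for the maximum norm.

\subsection{Graphical Model and Region Graph}
Let $p(x)\propto\prod_a\phi_a(x_a)$ with strictly positive potentials $\phi_a$.

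\begin{definition}[see \cite{yedidia}]
A \emph{Kikuchi region graph} $G_r=(\mc{R},\mc{E}_r)$ consists of a family $\mc{R}$ of nonempty subsets of $\mc{V}$, closed under nonempty intersections, such that the scope of each factor lies in some region. There is an edge $(P,R)$ when $R\subsetneq P$ and no region lies strictly between them.
\end{definition}

All region graphs below are of this kind. Let $k$ bound the size of a region, and let $K$ bound the number of regions containing any one variable. If a nonempty set $S$ lies in a region, we write $\bar S$ for the smallest such region. Put
\[
\theta_R=\sum_{a:\,\bar a=R}\log\phi_a,\qquad \beta=\max_R\|\theta_R\|_\infty .
\]
\emph{Weak coupling} means that $\beta$ is small. For a region $A$, let $G_A$ be the subgraph induced by $\mc{R}_A=\{Q\in\mc{R}:Q\supseteq A\}$. It is connected, since each of its vertices has a directed path to $A$.

\subsection{Parent-to-child GBP Algorithm}
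Each edge carries a positive message $m_{PR}(x_R)=e^{\lambda_{PR}(x_R)}$. Define
\begin{equation}\label{eq:h}
(\partial\lambda)_Q=\sum_{P:(P,Q)\in\mc{E}_r}\lambda_{PQ}-\sum_{R:(Q,R)\in\mc{E}_r}\lambda_{QR},\qquad
h_R=\sum_{Q\in\mc{R},\,Q\subseteq R}(\theta+\partial\lambda)_Q .
\end{equation}
Messages with both ends inside $R$ cancel in $h_R$. Hence $b_R=e^{h_R}/Z_R$, with $Z_R=\sum_{x_R}e^{h_R}$, is the usual belief of $R$. The parent-to-child update is
\[
\Upsilon_{PR}=m_{PR}\sum_{x_{P\setminus R}}e^{h_P-h_R}=\sum_{x_{P\setminus R}}\Phi_{P\setminus R}\,\hat M_{PR}.
\]
As in \cite{haddadpour}, $\Phi_{P\setminus R}=\exp\sum_{Q\subseteq P,\,Q\not\subseteq R}\theta_Q$ collects the potentials, and $\hat M_{PR}$ is the remaining ratio of messages. The normalized update multiplies $m_{PR}$ by
\[
r_{PR}=\frac{Z_R}{Z_P}\,\frac{\Upsilon_{PR}}{m_{PR}}=\frac{\sum_{x_{P\setminus R}}b_P}{b_R}.
\]
A \emph{fixed point} is a state with $r\equiv1$, that is, with consistent beliefs.

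\begin{remark}\label{rem:gauge}
Suppose that some $G_A$ contains an undirected cycle. Adding $\pm\varphi(x_A)$ to the log-messages around it, with signs given by the orientations, leaves $\partial\lambda$ unchanged for every $\varphi$. This is the gauge freedom of \cite{dominguez}. Fixed messages are then never unique, even up to scaling, so the update is not a contraction for any potentials. We therefore study convergence of the beliefs. \fin
\end{remark}

\section{Stochastic Generalized Belief Propagation with Edge-Dependent Step Sizes}\label{sec:main}
For an edge $(P,R)$, let $U$ be the set of variables of $P\setminus R$ that occur in $\hat M_{PR}$, and put $g_{PR}(x_U,x_R)=\sum_{x_{(P\setminus R)\setminus U}}\Phi_{P\setminus R}$. Algorithm~\ref{alg} uses deterministic step sizes $\alpha_t\in(0,1]$ and weights $w_{PR}\in(0,1]$. The algorithm of \cite{haddadpour} has the \emph{uniform} weights $w\equiv1$. Replacing $Y_{PR}$ by its mean $\Upsilon_{PR}$ and taking $\alpha_t$ constant gives \emph{damped GBP}.

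\begin{algorithm}[h]
\caption{SGBP with weights $w$.}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots$, in parallel over all edges $(P,R)$ and all $x_R$}
\STATE Independently draw a value $J$ of $x_U$, with probability proportional to $\hat M_{PR}(J,x_R)$.
\STATE Put $Y_{PR}(x_R)=g_{PR}(J,x_R)\sum_{x_U}\hat M_{PR}(x_U,x_R)$.
\STATE Update $m_{PR}\leftarrow(1-\alpha_tw_{PR})\,m_{PR}+\alpha_tw_{PR}\,(Z_R/Z_P)\,Y_{PR}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The normalizing constant is left implicit in \cite{haddadpour}. Once $g_{PR}$ is tabulated, $Z_P/Z_R=\sum_{x_R}b_R\Upsilon_{PR}/m_{PR}$ costs $\mc{O}(d^{|R|+|U|})$ operations, which is within the bound per iteration given there. As in \cite{haddadpour}, all messages on the right-hand side come from the previous round. Implementations that first recompute the denominator of $\hat M_{PR}$ are not covered by our results. \fin
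\end{remark}

Write $\partial^\circ$ for $\partial$ followed by centering each component. We take $v=\partial^\circ\lambda$ as the state, and denote the image of $\partial^\circ$ by $\mc{N}$. By \eqref{eq:h} and M\"obius inversion, $v$ and the beliefs determine each other continuously. Let $\mc{F}_t$ be the history up to time $t$. The ratio $\xi_{PR}=Y_{PR}/\Upsilon_{PR}$ equals $g_{PR}(J,x_R)$ divided by its conditional mean, so $\E[\xi|\mc{F}_t]=1$ and $|\log\xi|\le2^{k+1}\beta$. With products taken entrywise, Algorithm~\ref{alg} reads
\begin{align}
v_{t+1}&=v_t+\partial^\circ\log\big(1+\alpha_tw\,(\xi\, r(v_t)-1)\big)\nonumber\\
&=v_t+\alpha_tf(v_t)+\alpha_t\eta_{t+1}+\alpha_t^2\rho_{t+1},\label{eq:rec}
\end{align}
where
\[
f(v)=\partial^\circ\big[w\,(r(v)-1)\big],\qquad \eta_{t+1}=\partial^\circ\big[w\,(\xi-1)\,r(v_t)\big].
\]
Here $\E[\eta_{t+1}|\mc{F}_t]=0$. Both $\eta_{t+1}$ and the Taylor remainder $\rho_{t+1}$ are bounded while $v_t$ stays in a bounded set. We call a fixed point $v^*$ \emph{unstable} if $Df(v^*)$ has an eigenvalue with positive real part. The Jacobian $I+\alpha Df(v^*)$ of damped GBP then has spectral radius greater than one for every $\alpha>0$.

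\begin{definition}
For a region $A$, let $\mc{N}_A$ be the space of vectors $y\in\R^{\mc{R}_A}$ with zero sum, and write $\hat y_R=\sum_{Q\in\mc{R}_A,\,Q\subseteq R}y_Q$. Define $H_A:\mc{N}_A\to\mc{N}_A$ by
\begin{equation}\label{eq:H}
(H_Ay)_Q=\sum_{R:(Q,R)\in G_A}w_{QR}(\hat y_Q-\hat y_R)-\sum_{P:(P,Q)\in G_A}w_{PQ}(\hat y_P-\hat y_Q).
\end{equation}
Let $\gamma(w)$ be the smallest real part of an eigenvalue of any $H_A$.
\end{definition}

Thus $H_A$ is the weighted Laplacian of $G_A$ times the zeta matrix of $\mc{R}_A$, and its order is less than $K$. The entry $y_A$ cancels in \eqref{eq:H}, so we use $(y_Q)_{Q\ne A}$ as coordinates on $\mc{N}_A$. We write $y\otimes\varphi$ for the family equal to $y_Q\varphi$ on $Q\in\mc{R}_A$ and to zero elsewhere.

\begin{lemma}\label{lem:structure}
\begin{itemize}
\item[(a)] $\mc{N}=\bigoplus_S\mc{N}_{\bar S}\otimes\mc{K}_S$. Equivalently, $\mc{N}$ consists of the centered families with $\sum_Qv_Q=0$.
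\item[(b)] (cf.~\cite{peltre2}) $f(v)=0$ if and only if $v$ is a fixed point.
\item[(c)] If $\theta=0$ and $v^*=0$, then for all $S$, $y\in\mc{N}_{\bar S}$ and $\varphi\in\mc{K}_S$,
\begin{equation}\label{eq:block}
Df(v^*)[y\otimes\varphi]=-(H_{\bar S}\,y)\otimes\varphi .
\end{equation}
\item[(d)] If $S$ is contained in every region, then \eqref{eq:block} holds for every $\theta$ and every fixed point $v^*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On the $\mc{K}_S$ components of the log-messages, $\partial$ acts as the incidence matrix of the connected graph $G_{\bar S}$. The image of that matrix is $\mc{N}_{\bar S}$.

(b) Put $\mu=w(r-1)$. If $f(v)=0$, each $(\partial\mu)_Q$ is a constant. These constants add up to zero, because $\sum_Q(\partial\mu)_Q=0$ identically. Therefore
\[
0=\sum_Q\E_{b_Q}[(\partial\mu)_Q]=-\sum_{(P,R)}w_{PR}\sum_{x_R}b_R\,(r_{PR}-1)^2,
\]
and $r\equiv1$. The converse is clear.

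(c), (d) Perturb $v^*$ in a direction $\dot v$, and put $\dot h_R=\sum_{Q\subseteq R}\dot v_Q$. Since $r(v^*)\equiv1$,
\begin{equation}\label{eq:Dr}
Dr_{PR}[\dot v]=\E_{b_P}\big[\dot h_P-\dot h_R\,\big|\,x_R\big]+\text{constant}.
\end{equation}
Take $\dot v=y\otimes\varphi$. If $S\subseteq R$, the conditional expectation equals $(\hat y_P-\hat y_R)\varphi$. In (d) there are no other edges. In (c) it vanishes on the other edges, because $b_P$ is uniform and a coordinate of $S$ is averaged out. Multiplying by $w$ and applying $\partial^\circ$ gives \eqref{eq:block}.
\end{proof}

\subsection{Divergence of the SGBP Algorithm for All Potentials}
Part (d) of Lemma~\ref{lem:structure} exhibits eigenvalues that no choice of potentials can move. Let $\unit_Q$ denote the unit vector of a region $Q$.

\begin{theorem}\label{thm:div}
Suppose that the region $A=\{o\}$ is contained in every region, and that $H_A$ has an eigenvalue with negative real part. Let $\Pi_A$ be the spectral projection of $H_A$ associated with all such eigenvalues.
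\begin{itemize}
\item[i)] For all positive potentials, every fixed point is unstable.
\item[ii)] Suppose further that $A$ has a parent $E$, not a maximal region, such that $\Pi_A(\unit_E-\unit_A)\neq0$ and $\theta_E$ is not a function of $x_o$ alone. Take any positive initial messages and any step sizes with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Then, almost surely, the beliefs of SGBP have no strictly positive limit.
\end{itemize}
\end{theorem}

The proof is in the Appendix. Examples~\ref{ex:cube} and~\ref{ex:tree} verify the hypotheses for uniform weights.

\subsection{Convergence Rate of the SGBP Algorithm at Weak Coupling}
Let $N=\sum_Rd^{|R|}$ be the total size of the belief tables. Given fixed-point beliefs $b^*$, put
\[
\err_t=\max_{R,\,x_R}\big|\log b^{(t)}_R(x_R)-\log b^*_R(x_R)\big| .
\]

\begin{theorem}\label{thm:conv}
Fix $k$, $K$, $\gamma>0$, $c>1/(2\gamma)$ and $t_0\ge c$. There are positive constants $\beta_0,\alpha_*,C$, depending only on these five numbers, with the following property. If $\gamma(w)\ge\gamma$ and $\beta\le\beta_0$, there is a fixed point $b^*$ such that SGBP, started from constant messages with $\alpha_t=c/(t+t_0)$, satisfies:
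\begin{itemize}
\item[i)] Almost sure convergence: $\err_t\to0$.
\item[ii)] Mean square error: $\E[\err_t^2]\le C\beta^2(\log N)/t$ for all $t\ge1$.
\item[iii)] High probability error: for each $t\ge1$ and $0<\epsilon<1$, we have $\err_t^2\le C\beta^2\log(N/\epsilon)/t$ with probability at least $1-\epsilon$.
\end{itemize}
From the same start, damped GBP with any step $\alpha\le\alpha_*$ converges to $b^*$ geometrically.

Conversely, if $\gamma(w)<0$ and $\beta$ is small enough, there is a unique fixed point near the uniform beliefs, and it is unstable. The bound on $\beta$ depends only on $k$, $K$ and the list of distinct matrices $H_A$.
\end{theorem}

The proof is in the Appendix. We have not tried to optimize $\beta_0$.

\subsection{Step Sizes That Work on Every Region Graph}
It remains to make $\gamma(w)$ positive. That separated time scales can stabilize a linear iteration goes back to Fisher and Fuller \cite{fisher}. Here one explicit rule stabilizes all the matrices $H_A$ at once: larger regions take smaller steps.

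\begin{theorem}\label{thm:weights}
On every Kikuchi region graph, the weights $w_{PR}=(12kK)^{-|P|}$ satisfy $\gamma(w)\ge\frac14(12kK)^{-k}$. Consequently, the convergence statements of Theorem~\ref{thm:conv} hold with $c$, $t_0$, $\beta_0$, $\alpha_*$ and $C$ depending only on $k$ and $K$.
\end{theorem}
\begin{proof}
Write $w_P=(12kK)^{-|P|}$ and $\nu_Q=(3k)^{|Q|}$. Then $w_P\nu_P=(4K)^{-|P|}$, and
\[
\sum_{Q\subsetneq P}\nu_Q\le(3k+1)^{|P|}-(3k)^{|P|}\le(e^{1/3}-1)\nu_P<0.4\,\nu_P .
\]
Consider row $P\ne A$ of $H_A$, and let $a\ge1$ be the number of children of $P$ in $G_A$. For each child $R$, the difference $\hat y_P-\hat y_R$ is $y_P$ plus a sum of distinct entries $y_Q$ with $Q\subsetneq P$. For each of the at most $K$ parents $P'$, the difference $\hat y_{P'}-\hat y_P$ is a sum of distinct entries $y_Q$ with $Q\subseteq P'$ and $Q\ne P$. So the diagonal entry is $aw_P$, and
\[
\sum_{Q\ne P}|(H_A)_{PQ}|\,\nu_Q\le0.4\,aw_P\nu_P+1.4K(4K)^{-|P|-1}\le0.75\,aw_P\nu_P .
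\]
By Gershgorin's theorem applied to $\mathrm{diag}(\nu)^{-1}H_A\,\mathrm{diag}(\nu)$, every eigenvalue has real part at least $\frac14\min_Pw_P$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Lattices of Every Dimension}
Consider the periodic lattice $(\mathbb{Z}/n\mathbb{Z})^D$ with $n\ge3$. Take as regions all faces of dimension at most $\ell$, where $1\le\ell\le D$. The cases $\ell=1,2,3$ are the Bethe, plaquette and cube approximations. The matrices $H_A$ below do not depend on $n$, so both directions of Theorem~\ref{thm:conv} apply uniformly in $n$.

\begin{theorem}\label{thm:lattice}
For uniform weights, $\gamma(w)>0$ if $\ell=1$ or $D=2$, and $\gamma(w)<0$ in all other cases. If $\ell=2$, and link-to-site messages take steps $\kappa$ times as large as plaquette-to-link messages, then $\gamma(w)$ has the sign of $\kappa-(2D-4)$.
\end{theorem}
\begin{proof}
If all regions strictly containing $A$ are maximal, then $H_A$ is a positive diagonal matrix. This settles $\ell=1$. For $\ell=2$ it leaves only the case in which $A$ is a site.

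Let $\ell=2$, and rescale the weights to $\kappa$ and $1$. Split $y$ into its values $u$ on the $2D$ links at $A$ and its values $s$ on the plaquettes at $A$. Let $B$ be the incidence matrix between these links and plaquettes. Then $BB^{\top}=qI+\Gamma$, where $\Gamma$ is the adjacency matrix of a regular graph of degree $q=2D-2$. From \eqref{eq:H},
\[
H_A(u,s)=\big(\kappa u-\Gamma u-Bs,\ B^{\top}u+2s\big).
\]
The vectors $(0,s)$ with $Bs=0$ have eigenvalue $2$. If $\Gamma u=\mu u$, then $H_A$ acts on the span of $(u,0)$ and $(0,B^{\top}u)$ as
\begin{equation}\label{eq:two}
\begin{bmatrix}\kappa-\mu&-(q+\mu)\\1&2\end{bmatrix},
\end{equation}
or as the scalar $\kappa+q$ when $B^{\top}u=0$. These subspaces span $\mc{N}_A$. The matrix \eqref{eq:two} has determinant $2\kappa+q-\mu>0$, so the real parts of its eigenvalues have the sign of its trace $\kappa+2-\mu$. The smallest trace occurs at $\mu=q$ and equals $\kappa-(2D-4)$. This proves all claims for $\ell=2$.

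Let $\ell\ge3$ and $w\equiv1$, and let $A$ be a site. The vectors with a common value $y_j$ on all $j$-dimensional faces form an invariant subspace. Indeed, across an edge from dimension $j$ to $j-1$, the difference of $\hat y$ is $F_j=\sum_{i=1}^j\binom{j-1}{i-1}y_i$, and
\begin{equation}\label{eq:radial}
(H_Ay)_j=jF_j-2(D-j)F_{j+1}\quad(j<\ell),\qquad (H_Ay)_\ell=\ell F_\ell .
\end{equation}
Since $D\ge\ell$, the trace on this subspace is
\[
\frac{\ell(\ell+1)}2-2\sum_{j=1}^{\ell-1}j(D-j)\le\frac{\ell(\ell+1)(5-2\ell)}6<0 .
\]
Hence some eigenvalue has negative real part.
\end{proof}

\subsection{Three Small Models}
In the following examples the weights are uniform, and one variable belongs to every region.

\begin{example}[the $3\times3$ grid]
The region graph of \cite{haddadpour} for this grid consists of four plaquettes, four links and the central site $A=\{5\}$. By Remark~\ref{rem:gauge}, its update is never a contraction. In \eqref{eq:two} we have $\kappa=1$, $q=2$ and $\mu\in\{2,0,-2\}$. The eigenvalues with smallest real part are $(1\pm i\sqrt7)/2$, so $\gamma(w)=1/2$. At weak coupling, Theorem~\ref{thm:conv} therefore covers the step size $2/(1+t)$, $t\ge1$, used in those simulations.

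For arbitrary positive potentials, all eigenvalues of $Df$ at a fixed point still have negative real part. On $\mc{N}_A\otimes\mc{K}_A$ they are those of $-H_A$. The others are among the eigenvalues of $\lambda\mapsto Dr[\partial^\circ\lambda]$ on log-messages modulo functions of $x_5$. In this quotient only the plaquette-to-link messages remain. By \eqref{eq:Dr} the map is $-I+T$, where $(T\lambda)_{PE}=\E_{b_P}[\lambda_{P'E'}\,|\,x_E]$. Here $E'$ is the other child of $P$, and $P'$ is the other parent of $E'$. Since $b_P>0$, the operator $T$ strictly contracts the largest oscillation at fixed $x_5$. Its spectral radius is therefore less than one. \fin
\end{example}

\begin{example}[the $3\times3\times3$ grid]\label{ex:cube}
The same construction in three dimensions behaves in the opposite way. The regions are the eight unit cubes and their intersections, and $A=\{o\}$ is the central site. By \eqref{eq:radial}, $H_A$ acts on an invariant subspace as
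\[
\begin{bmatrix}-3&-4&0\\0&-2&-2\\3&6&3\end{bmatrix},\qquad\text{with eigenvalues }1\text{ and }\frac{-3\pm i\sqrt{15}}2 .
\]
The vector $(1,0,0)$ and its successive images $(-3,0,3)$ and $(9,-6,0)$ span this subspace. Hence $(1,0,0)$ is not in the invariant subspace $\ker\Pi_A$. This vector is the sum of $\unit_E-\unit_A$ over the six links $E$ at $o$. By symmetry, $\Pi_A(\unit_E-\unit_A)\ne0$ for each of them.

Thus every fixed point is unstable for all positive potentials. Part ii) of Theorem~\ref{thm:div} applies as soon as the pair potential on one link at $o$ is not a product of single-site functions. This includes every Potts model with a nonzero interaction, however weak. \fin
\end{example}

\begin{example}[a model of treewidth two]\label{ex:tree}
Take the $46$ variables $o,a,i_1,\ldots,i_{22},i'_1,\ldots,i'_{22}$. The maximal regions are the triangles $P_j=\{o,a,i_j\}$ and $P'_j=\{o,i_j,i'_j\}$. Their intersections are $E_0=\{o,a\}$, $E_j=\{o,i_j\}$ and $A=\{o\}$. By \eqref{eq:h} and Lemma~\ref{lem:structure}(a), positive beliefs arise from messages exactly when
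\[
p\ \propto\ \frac{\prod_{j=1}^{22}b_{P_j}b_{P'_j}}{b_{E_0}^{21}\prod_{j=1}^{22}b_{E_j}} .
\]
This is a junction tree factorization. So there is exactly one fixed point in $\mc{N}$, and its beliefs are the true marginals.

Consider vectors with value $y_1$ on $E_0$, value $y_2$ on $E_1,\ldots,E_{22}$, value $y_3$ on all $P_j$, and zero on all $P'_j$. By \eqref{eq:H} they form an invariant subspace, on which $H_A$ is
\[
\begin{bmatrix}1&-22&-22\\-1&1&-1\\1&1&2\end{bmatrix},\qquad\text{with characteristic polynomial }\mu^3-4\mu^2+6\mu-25 .
\]
The polynomial equals $-1$ at $\mu=4$, so it has a real root greater than $4$. The roots add up to $4$, so another root has negative real part. The vector $\unit_{E_0}-\unit_A=(1,0,0)$ and its successive images $(1,-1,1)$ and $(1,-3,2)$ span the subspace, so $\Pi_A(\unit_{E_0}-\unit_A)\ne0$.

By Theorem~\ref{thm:div}, the true marginals are an unstable fixed point for all positive potentials. Whenever $\theta_{E_0}$ depends on $x_a$, SGBP almost surely does not converge to them. The region $\{o\}$ has counting number zero, and deleting it leaves a junction tree, on which undamped GBP is exact after finitely many rounds. Thus a region that contributes nothing to the free energy can destroy convergence. \fin
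\end{example}

\appendices
\section{Proofs}
We begin with a lemma on the avoidance of unstable points. The argument follows Pemantle \cite{pemantle}, Brandi\`ere and Duflo \cite{brandiere} and Tarr\`es \cite{tarres}. We include it because we need to allow arbitrary vanishing step sizes and fixed points that are not isolated.

\begin{lemma}\label{lem:escape}
Let $v_t$ follow \eqref{eq:rec}, with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Let $v^*$ be an unstable fixed point, and let $\Pi$ be the spectral projection of $Df(v^*)$ associated with the eigenvalues of positive real part. Suppose that $\E[|\Pi\eta_{t+1}|^2\,|\,\mc{F}_t]$ is bounded below by a positive constant when $v_t$ is near $v^*$. Then $v^*$ has an open neighborhood $\mc{W}$ such that, almost surely, $v_t\notin\mc{W}$ for infinitely many $t$.
\end{lemma}
\begin{proof}
We use the center-stable manifold theorem \cite{kelley} for the smooth field $f$. It gives a $C^3$ map $\chi$ from a neighborhood of $0$ in $\ker\Pi$ to $\mathrm{im}\,\Pi$, with $\chi(0)=0$ and $D\chi(0)=0$, such that $f$ is tangent near $v^*$ to the zero set of
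\[
y(v)=\Pi(v-v^*)-\chi\big((I-\Pi)(v-v^*)\big).
\]
The function $Dy(v)f(v)$ vanishes where $y(v)=0$. It therefore equals $L(v)y(v)$, where $L$ is continuous and $L(v^*)$ is the restriction of $Df(v^*)$ to $\mathrm{im}\,\Pi$. Choose an inner product on $\mathrm{im}\,\Pi$, a constant $\omega>0$ and a small ball $\mc{W}$ around $v^*$ on which $\langle y,L(v)y\rangle\ge\omega|y|^2$.

Put $y_t=y(v_t)$ and $\zeta_{t+1}=Dy(v_t)\eta_{t+1}$. For large $t$ and $v_t\in\mc{W}$, Taylor's formula gives
\[
y_{t+1}=y_t+\alpha_tL(v_t)y_t+\alpha_t\zeta_{t+1}+\mc{O}(\alpha_t^2).
\]
The noise $\zeta_{t+1}$ is bounded and has conditional mean zero. Since $Dy(v^*)=\Pi$, its conditional second moment is at least some $\sigma^2>0$ if $\mc{W}$ is small. Squaring gives
\[
\E[|y_{t+1}|^2\,|\,\mc{F}_t]\ge|y_t|^2+\sigma^2\alpha_t^2-C\alpha_t^2(|y_t|+\alpha_t).
\]
After shrinking $\mc{W}$, we obtain for large $t$ and $v_t\in\mc{W}$
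\begin{equation}\label{eq:esc1}
\E[|y_{t+1}|^2\,|\,\mc{F}_t]\ge|y_t|^2+\sigma^2\alpha_t^2/2 .
\end{equation}
Put $\zeta'_{t+1}=\langle\zeta_{t+1},y_t/|y_t|\rangle$, with $\zeta'_{t+1}=0$ if $y_t=0$. Projecting $y_{t+1}$ on the direction of $y_t$ gives
\begin{equation}\label{eq:esc2}
|y_{t+1}|\ge(1+\omega\alpha_t)|y_t|+\alpha_t\zeta'_{t+1}-C\alpha_t^2 .
\end{equation}

Fix a large $n$, condition on $\mc{F}_n$ with $v_n\in\mc{W}$, and let $\tau$ be the first later time outside $\mc{W}$. We claim that $\Pr(\tau<\infty)\ge p_0$ for some $p_0>0$ independent of $n$ and of the history. Put $V=\sum_{t\ge n}\alpha_t^2$. If $V=\infty$, then \eqref{eq:esc1} and the boundedness of $y_{t\wedge\tau}$ force $\tau<\infty$ almost surely. So assume $V<\infty$, in which case $V\to0$ as $n\to\infty$.

Let $\tau'$ be the minimum of $\tau$ and the first $t\ge n$ with $|y_t|\ge\sigma\sqrt V/2$, and let $p_1=\Pr(\tau'<\infty)$. If $\tau'=n$ then $p_1=1$. Otherwise, each increment of $y_t$ up to time $\tau'$ is at most $C\sqrt V$, and stopping \eqref{eq:esc1} gives
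\[
\frac{\sigma^2V}{2}(1-p_1)\le\sup_t\E|y_{t\wedge\tau'}|^2\le\frac{\sigma^2V}4+CVp_1 .
\]
So $p_1$ is bounded below by a positive constant.

Now condition on $\mc{F}_{\tau'}$ with $\tau'<\tau$. The martingale $M_t=\sum_{\tau'\le s<t\wedge\tau}\alpha_s\zeta'_{s+1}$ has variance at most $CV$. The one-sided Kolmogorov inequality gives $\Pr(\inf_tM_t\le-a)\le CV/(CV+a^2)$ for $a>0$. Hence $\inf_tM_t>-\sigma\sqrt V/4$ with probability bounded below by a positive constant. For large $n$, the terms $C\alpha_t^2$ in \eqref{eq:esc2} add up to at most $\sigma\sqrt V/8$. On the event just described, summing \eqref{eq:esc2} therefore gives
\[
|y_t|\ge\frac{\sigma\sqrt V}8+\omega\sum_{\tau'\le s<t}\alpha_s|y_s|,\qquad \tau'\le t<\tau .
\]
Since $\sum_s\alpha_s=\infty$ and $y$ is bounded on $\mc{W}$, this forces $\tau<\infty$. The claim follows.

For each $n_0$, the event that $v_t\in\mc{W}$ for all $t\ge n_0$ thus has conditional probability at most $1-p_0$ given $\mc{F}_n$, for all large $n$. By L\'evy's zero-one law it has probability zero.
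\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Let $v^*$ be a fixed point. By Lemma~\ref{lem:structure}(d), $Df(v^*)$ preserves $\mc{N}_A\otimes\mc{K}_A$ and acts there as $-H_A\otimes I$. This proves i). It also shows that $\Pi$ acts on this subspace as $\Pi_A\otimes I$.

For ii), we first check the hypothesis of Lemma~\ref{lem:escape} at $v^*$. Since $E$ has a parent, $\hat M_{EA}$ contains a message to $E$. So on the edge $(E,A)$ we have $U=E\setminus A$ and $g_{EA}=e^{\theta_E}$. The contribution of this edge to $\Pi\eta_{t+1}$ is
\[
-w_{EA}\,\Pi_A(\unit_E-\unit_A)\otimes\varphi,
\]
where $\varphi$ is the centering of $(\xi_{EA}-1)r_{EA}$. Given $x_o$, the law of $J$ is proportional to $b_Ee^{-\theta_E}$. It has full support and depends continuously on $v_t$. By the assumption on $\theta_E$, at least one of the $d\ge2$ independent variables $\xi_{EA}(x_o)$ has positive variance. Hence $\E[|\varphi|^2\,|\,\mc{F}_t]$ is bounded below by a positive constant near $v^*$. The contributions of the other edges are independent of this one and have mean zero, so they can only increase the second moment. Lemma~\ref{lem:escape} therefore applies at every fixed point. Countably many of its neighborhoods cover the set of fixed points. So, almost surely, $v_t$ converges to no fixed point.

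It remains to exclude other limits. Put $a_t=\sum_{s\le t}\alpha_s$, so that $\sum_t\alpha_t^2/a_t^2<\infty$. By martingale convergence and Kronecker's lemma, almost surely
\[
\frac1{a_t}\sum_{s\le t}\alpha_s\eta_{s+1}\mathbf{1}\{|v_s|\le j\}\to0\qquad\text{for every integer }j .
\]
On the event that $v_t$ has a limit $v_\infty\in\mc{N}$, summing \eqref{eq:rec} and dividing by $a_t$ thus gives $f(v_\infty)=0$. By Lemma~\ref{lem:structure}(b), $v_\infty$ is a fixed point, so this event has probability zero. Finally, if the beliefs have a strictly positive limit, then $v_t$ converges.
\end{proof}

\begin{remark}
Theorem~\ref{thm:div} also holds when the factor $Z_R/Z_P$ is omitted from Algorithm~\ref{alg}, with $e^{h_R}$ in place of $b_R$. The proof is the same with the centering removed, and with $\mc{K}_A$ replaced by all functions of $x_o$. \fin
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
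Until the converse, all constants depend only on $k,K,\gamma,c,t_0$. Fix numbers $1/(2c)<\gamma_1<\gamma_2<\gamma_3<\gamma$, and let $H=\bigoplus_SH_{\bar S}\otimes I$ act on $\mc{N}$.

\medskip\noindent\emph{An adapted norm.}
On $\mc{N}_A$, define a Euclidean norm by
\[
|y|_A^2=\int_0^\infty e^{2\gamma_3s}\,\|e^{-sH_A}y\|_2^2\,ds .
\]
Integrating the derivative of the integrand gives $\langle y,H_Ay\rangle_A\ge\gamma_3|y|_A^2$. The matrices $H_A$ have bounded order, bounded entries and spectrum in $\{\mathrm{Re}\ge\gamma\}$. Such matrices form a compact set, on which this norm varies continuously. So the norms $|\cdot|_A$ are uniformly equivalent to $\|\cdot\|_2$. Hence there is $\alpha_*\le\min(1,1/\gamma)$ such that $|(I-\alpha H_A)y|_A\le(1-\gamma_2\alpha)|y|_A$ for $0\le\alpha\le\alpha_*$.

For $v\in\mc{N}$, let $v^S(x_S)\in\mc{N}_{\bar S}$ be the value at $x_S$ of its $S$-component, and put
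\[
\|v\|=\max_S\max_{x_S}|v^S(x_S)|_{\bar S}.
\]
By the bound on the Hoeffding projections, this norm is equivalent to $\max_Q\|v_Q\|_\infty$, with constants independent of $d$ and of the number of variables. Moreover, $\|I-\alpha H\|\le1-\gamma_2\alpha$ for $\alpha\le\alpha_*$.

\medskip\noindent\emph{The fixed point.}
Writing $\mathrm{av}_S$ for the uniform average over $x_S$, we have
\[
r_{PR}=\mathrm{av}_{P\setminus R}(e^{h_P})\;e^{-h_R}\;\frac{\mathrm{av}_R(e^{h_R})}{\mathrm{av}_P(e^{h_P})}.
\]
For bounded $h$, the first two derivatives of this expression are bounded in the maximum norm, independently of $d$. Each $h_R$ has at most $2^k$ terms, and each region meets at most $2^k+K$ edges. Together with Lemma~\ref{lem:structure}(c), this gives, for $\beta,\|v\|\le1$,
\begin{equation}\label{eq:pert}
\|r(v)-1\|_\infty+\|Df(v)+H\|\le C(\beta+\|v\|),\qquad\|f(0)\|\le C\beta .
\end{equation}
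Choose $\delta>0$ so small that $\|Df(v)+H\|\le\gamma_2-\gamma_1$ and $|\xi r-1|\le1/2$ whenever $\beta,\|v\|\le\delta$. For $\alpha\le\alpha_*$, the map $\Psi_\alpha(v)=v+\alpha f(v)$ then has Lipschitz constant at most $1-\gamma_1\alpha$ on the ball $\|v\|\le\delta$. For small $\beta_0$ it maps this ball into itself. So $f$ has a unique zero $v^*$ in the ball, and $\|v^*\|\le C\beta$. By Lemma~\ref{lem:structure}(b), $v^*$ is a fixed point. Let $b^*$ be its beliefs.

\medskip\noindent\emph{The iterates stay in the ball.}
While $\|v_t\|\le\delta$, the terms of \eqref{eq:rec} satisfy, for every outcome of the sampling,
\[
\|\eta_{t+1}\|\le C\beta,\qquad\|\rho_{t+1}\|\le C(\beta+\|v_t\|)^2 .
\]
Let $t_1$ be the first $t$ with $\alpha_t\le\alpha_*$, which is a constant. For $t<t_1$ we have $\|v_{t+1}\|\le C(\beta+\|v_t\|)$. For $t\ge t_1$, if $\delta$ was chosen small enough,
\[
\|v_{t+1}\|\le(1-\gamma_1\alpha_t/2)\|v_t\|+C\alpha_t\beta .
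\]
Since $v_0=0$, induction gives $\|v_t\|\le C\beta\le\delta/2$ for all $t$, provided that $\beta_0$ is small.

\medskip\noindent\emph{The rate (proof of parts i)--iii)).}
Define $z_{t_1}=0$ and $z_{t+1}=(1-\gamma_1\alpha_t)z_t+\alpha_t\eta_{t+1}$. Then $\|z_t\|\le C\beta\le\delta/2$ for small $\beta_0$. Also,
\[
z_t=\sum_{s=t_1}^{t-1}\pi_{s+1,t}\,\alpha_s\eta_{s+1},\qquad
\pi_{s,t}=\prod_{j=s}^{t-1}(1-\gamma_1\alpha_j)\le\Big(\frac{s+t_0}{t+t_0}\Big)^{c\gamma_1}.
\]
Since $c\gamma_1>1/2$,
\begin{equation}\label{eq:sums}
\sum_{s=t_1}^{t-1}\pi_{s+1,t}^2\alpha_s^2\le\frac C{t+t_0},\qquad
\pi_{t_1,t}+\sum_{s=t_1}^{t-1}\frac{\pi_{s+1,t}\,\alpha_s}{\sqrt{s+t_0}}\le\frac C{\sqrt{t+t_0}} .
\end{equation}
Azuma's inequality and a union bound over the $N$ entries of $z_t$ give
\[
\Pr(\|z_t\|>a)\le2N\exp\big(-a^2(t+t_0)/(C\beta^2)\big).
\]
Hence, for every $q\ge2$,
\begin{equation}\label{eq:z}
\big(\E\|z_t\|^q\big)^{1/q}\le C\beta\sqrt{(q+\log N)/(t+t_0)} .
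\end{equation}
Put $u_t=v_t-z_t$. From \eqref{eq:rec},
\[
u_{t+1}=\Psi_{\alpha_t}(u_t)+\alpha_t\big(f(v_t)-f(u_t)+\gamma_1z_t\big)+\alpha_t^2\rho_{t+1}.
\]
Both $u_t$ and $v_t$ lie in the ball, so
\[
\|u_{t+1}-v^*\|\le(1-\gamma_1\alpha_t)\|u_t-v^*\|+C\alpha_t\|z_t\|+C\beta\alpha_t^2 .
\]
Iterate this inequality, and apply Minkowski's inequality with \eqref{eq:sums} and \eqref{eq:z}. Since $\err_t\le C\|v_t-v^*\|$, we obtain
\[
\big(\E[\err_t^q]\big)^{1/q}\le C\beta\sqrt{(q+\log N)/t}\qquad(t\ge1,\ q\ge2),
\]
where the times $t\le t_1$ are covered by $\|v_t-v^*\|\le C\beta$. Taking $q=2$ gives ii). Taking $q=4$ shows that $\sum_t\err_t^4<\infty$ almost surely, which gives i). Markov's inequality with $q=\max(2,\log(1/\epsilon))$ gives iii).

\medskip\noindent\emph{Damped GBP.}
Here $\xi\equiv1$, and $\|v_t\|\le C\beta$ as before. Since $r(v^*)\equiv1$, we now have $\|\rho_{t+1}\|\le C\|v_t-v^*\|^2$. For small $\beta_0$ this yields $\|v_{t+1}-v^*\|\le(1-\gamma_1\alpha/2)\|v_t-v^*\|$.

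\medskip\noindent\emph{The converse.}
Now let the constants depend on $k$, $K$ and the list of distinct matrices $H_A$, and define $\|v\|$ from the ordinary Euclidean norms. The bounds \eqref{eq:pert} still hold. Each $H_A$ is invertible. Indeed, if $H_Ay=0$, then $\hat y$ is harmonic on the connected graph $G_A$, hence constant. So $y$ is supported on $A$, and $y=0$ because its sum is zero. Thus $H^{-1}$ is bounded. For small $\beta$, the map $v\mapsto v+H^{-1}f(v)$ is therefore a contraction of a small ball around $0$ into itself. This gives a unique fixed point $v^*$ in that ball, with $\|v^*\|\le C\beta$ and $\|Df(v^*)+H\|\le C\beta$.

If $\gamma(w)<0$, then $-H$ has an eigenvalue with positive real part. Surround it by a circle in the open right half-plane that avoids the spectrum of $-H$. On this circle the resolvent of $-H$ is bounded by a constant, because $H$ is block diagonal with blocks from the given list. So, for small $\beta$, no operator on the segment from $-H$ to $Df(v^*)$ has an eigenvalue on the circle. By continuity of eigenvalues, $Df(v^*)$ has one inside the circle, and $v^*$ is unstable.
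\end{proof}

\end{document}
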